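# Second-Moment Memory as a Substitute for Bounded Geometry: Sharp Convergence Rates for RADAR

Claude

*Autonomous unpublished manuscript*

## Abstract

RADAR is an Adam-type optimizer whose convergence theorem assumes a bounded adaptive geometry. We remove this assumption and determine the worst-case mean squared gradient norm up to constant factors, jointly in the horizon, dimension, initial gap and accumulated variance. When the accumulated variance is bounded, the $O(1/T)$ rate holds if and only if $\beta_2\ge\beta_1^6$. Below this threshold we identify the exact slower exponent. We also enlarge the stable step-size regime. On an explicit parameter region that contains the published momentum settings of RADAR, the condition $\eta L<4\sqrt\zeta$ is necessary and sufficient for the $O(1/T)$ rate.

## 1 Introduction

Adaptive optimizers are usually run with fixed momentum coefficients, and their preconditioners are built from gradients that need not be bounded. RADAR, introduced by Ren et al. [1], extends Adam [2] by a gradient-difference filter and a residual correction. Theorem 2 of [1] bounds its mean squared gradient norm by an $O(1/T)$ term plus a variance term. That theorem requires a small step size and a two-sided bound on the preconditioner, which forces the stochastic gradients along the run to be bounded.

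Similar restrictions appear in other fixed-parameter analyses. Zaheer et al. [3] treat RMSProp with bounded gradients. Barakat and Bianchi [4], whose result is closest in form to that of [1], treat Adam with $\beta_1^2<\beta_2$ and effective step sizes below $2/L$. Without a lower bound on these step sizes, they control only a weighted gradient norm. Zhang et al. [5] allow unbounded gradients for finite sums, using decaying step sizes and a problem-dependent $\beta_2$. Stability has also been studied near a minimizer for Adam [6], and through cycles for the heavy-ball method [7].

A second line of work removes gradient bounds by tuning the momentum coefficients to the horizon or the target accuracy [8–11]. Under bounded variance, Jin et al. [11] obtain the mean-square rate $O(dT^{-1/2}+d^2T^{-1})$ for Adam with $\beta_2=1-1/T$. These results do not determine which fixed pairs $(\beta_1,\beta_2)$ support the guarantee of [1].

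In this paper we answer that question for the unmodified algorithm. Our contributions are the following.

- We bound the stationarity measure of [1] for every $(\beta_1,\beta_2)\in(0,1)^2$, assuming only smoothness, lower boundedness and bounded variance. The $O(1/T)$ rate persists when $\beta_2\ge\beta_1^6$, well outside the customary region $\beta_2>\beta_1^2$.
- We prove a matching lower bound for every term. In particular, the threshold $\beta_1^6$, the exponent below it and the dimension dependence are sharp.
- We prove the upper bound on a step-size range that strictly contains the one in [1]. For the momentum settings used there, the range is more than one hundred times larger and cannot be extended.

## 2 Preliminaries

We minimize $\mathcal L(\theta)=\mathbb E\,l(\theta,\xi)$ over $\mathbb R^d$. Let $g_k$ be the average of $B_k$ fresh independent sample gradients at $\theta_k$, with $B_k$ deterministic. Starting from $m_0=v_0=g_{-1}=0$, RADAR performs

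$$
\begin{aligned}
m_{k+1}&=\beta_1m_k+(1-\beta_1)g_k+\gamma(g_k-g_{k-1}),\\
v_{k+1}&=\beta_2v_k+(1-\beta_2)g_k^2,\qquad R_{k+1}=\mathrm{Diag}\big(\sqrt{\delta^2v_{k+1}+\zeta}\big),\\
\theta_{k+1}&=\theta_k-\eta R_{k+1}^{-1}m_{k+1}-\ell R_{k+1}^{-1}(g_k-m_{k+1}).
\end{aligned}
$$

Vector operations are coordinatewise. We take $\beta_1,\beta_2\in(0,1)$, $\gamma\ge0$, $\eta,\delta,\zeta>0$ and $0\le\ell\le\eta$.

**Assumption 1 (Smoothness).** $\mathcal L$ is $L$-smooth and bounded below by $\mathcal L_*$.

**Assumption 2 (Noise).** Each sample gradient is unbiased and has variance at most $\sigma^2$.

The stationarity measure is $R(T)=\frac1T\sum_{k<T}\mathbb E\|\nabla\mathcal L(\theta_k)\|^2$. The normalized step size, initial gap and accumulated variance are

$$
h=\frac{\eta L}{\sqrt\zeta},\qquad
D=\frac{\delta^2L}{\zeta}\big(\mathcal L(\theta_0)-\mathcal L_*\big),\qquad
N=\frac{\delta^2\sigma^2}{\zeta}\sum_{k<T}\frac1{B_k}.
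$$

Theorem 2 of [1] gives $R(T)=O((1+N)/T)$ in a stable regime recalled in Appendix A.8. It additionally assumes that every sample loss is $L$-smooth and that

$$
0\prec\nu_{\min}I\preceq R_k^{-1}\preceq\nu_{\max}I\quad\text{for all }k. \tag{BG}
$$

The substitution $x=L\delta\theta/\sqrt\zeta$, $f(x)=L\delta^2\mathcal L(\theta)/\zeta$ multiplies gradients by $\delta/\sqrt\zeta$. It reduces the problem to $L=\delta=\zeta=1$ and $\eta=h$, with $\ell/\eta$ unchanged. All lemmas and proofs use these units, and we write

$$
G_k=\nabla f(x_k),\qquad \varepsilon_k=g_k-G_k,\qquad t_k=(1+v_{k+1})^{-1/2}\in(0,1]^d .
$$

## 3 A Dissipation Framework for RADAR

The analysis separates two mechanisms. The momentum filter governs the stable step size, and the relative memory of the two moment estimates governs the effect of outliers.

### 3.1 One Filter for the Two Corrections

Put

$$
\kappa=\gamma+\frac{\ell}{\eta}(\beta_1-\gamma),\qquad \rho=\beta_1-\kappa,\qquad b=1-\beta_1 .
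$$

The update direction is $g_k-\tilde r_k$, where $\tilde r_k=(1-\ell/\eta)(g_k-m_{k+1})$. The momentum recursion gives $\tilde r_k=\beta_1\tilde r_{k-1}+\rho(g_k-g_{k-1})$. Unrolling it yields

$$
s_k:=x_{k+1}-x_k=-ht_k(u_k+\bar\varepsilon_k),\qquad
u_k=\sum_{j\le k}w_{k-j}G_j,\qquad
\bar\varepsilon_k=\sum_{j\le k}w_{k-j}\varepsilon_j, \tag{1}
$$

where $w_0=1-\rho$ and $w_j=\rho b\beta_1^{j-1}$ for $j\ge1$. The weights sum to one and are positive when $\kappa<\beta_1$.

Thus $\gamma$ and $\ell$ act only through $\kappa$, and the filter is the quasi-hyperbolic one of Ma and Yarats [12]. The choices $\kappa=0$ and $\kappa=\beta_1b$ give Adam and NAdam, without bias correction and with the offset inside the square root.

From now on, $c$ and $C$ denote positive constants that may change between lines. Unless stated otherwise, they depend only on $(h,\beta_1,\beta_2,\kappa)$.

### 3.2 Stable Step Sizes from the Filter

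We call $\bar h$ a *stable level* in each of the following cases.

- **(S1)** $\bar h=2b/(b+2|\rho|)$, with no further condition.
- **(S2)** $\bar h=4$, provided $\beta_2\ge1/(2-\beta_1)$ and $b^2\le2\kappa(3\beta_1-1-4\kappa)$.
- **(S3)** $\bar h=2(1+\beta_1)^2/(1+\beta_1^2)$, provided $\beta_2\ge1/(2-\beta_1)$ and $\kappa=0$.

For $\beta_1=0.9$, case (S2) includes all $\beta_2\ge0.91$ and $\kappa\in[0.003,0.42]$.

Fix one coordinate. Let $G_{-1}=0$, $\Delta_k=G_{k+1}-G_k$ and $r_k=G_k-u_k$. For $\mu\ge1/4$, define

$$
W_n(h)=\mu\sum_{k=-1}^{n-1}\Delta_k^2+\sum_{k=0}^{n-1}\Big[ht_ku_k\big(G_k+\tfrac12\Delta_k\big)-\mu h^2t_k^2u_k^2\Big].
$$

Here the sequences are held fixed, so $W_n$ is a quadratic polynomial in its argument.

**Lemma 1 (Dissipation).** For every stable level $\bar h$ there are $\mu\ge1/4$ and $c>0$, depending only on $(\beta_1,\kappa)$, such that

$$
W_n(\bar h)\ge c\sum_{k<n}t_k(1-t_k)u_k^2\qquad\text{for all }n.
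$$

In cases (S2) and (S3), $u_k^2$ may be replaced by $u_k^2+r_k^2$.

The proof uses a quadratic storage function, as in dissipativity theory [13], weighted by the adaptive step as in [4]. An increase of $t_k$ costs an amount proportional to $t_k(1-t_k)$, and the available slack has the same form. The adaptive geometry therefore does not lower the level $4$.

### 3.3 Outlier Control from the Second Moment

The following calculation motivates the sixth power. The denominator forgets an outlier of size $X$ after $k$ steps, where $\beta_2^{k/2}X\approx1$. The momentum then still produces a jump $J\approx\beta_1^kX$. Recovering from this jump can take $J$ steps at gradient size $J$, at total cost $J^3$. Bounded variance allows the outlier probability $X^{-2}$, and $J^3\le X^2$ amounts to $\beta_1^6\le\beta_2$.

Accordingly, define the *memory exponent*

$$
\omega=\begin{cases}1,&\beta_2\ge\beta_1^6,\\[2pt]
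\dfrac{4\log\beta_1}{\log\beta_2-2\log\beta_1}\in(0,1),&\beta_2<\beta_1^6.\end{cases}
$$

Set $\alpha=1+2/\omega$ and $q=4/(2+\omega)\in(1,2)$. Then $\sqrt{\beta_2}\ge\beta_1^\alpha$, with equality when $\omega<1$.

**Lemma 2 (Outlier energy).** For all $y_0,\dots,y_{n-1}\ge0$,

$$
\sum_{k<n}\Bigg(\sum_{j\le k}\frac{\beta_1^{k-j}y_j}{\max\{1,\beta_1^{\alpha(k-j)}y_j\}^{1/2}}\Bigg)^2\le C\sum_{j<n}y_j^q .
$$

Overlapping outliers thus cause no logarithmic loss, even on the boundary $\beta_2=\beta_1^6$. Lemmas 1 and 2 are proved in Appendices A.2 and A.3.

## 4 Sharp Convergence of RADAR

### 4.1 Convergence Analysis

**Lemma 3 (Pathwise drift bound).** Let Assumption 1 hold, let $\bar h$ be a stable level, and let $\lambda=h/\bar h<1$. Then, with $c,C$ independent of $h$, every $n\ge0$ satisfies

$$
f(x_n)-f_*+ch(1-\lambda)\sum_{k<n}\langle t_k,G_k^2\rangle
\le CD+\frac{Ch}{1-\lambda}\sum_{k<n}\langle t_k,\bar\varepsilon_k^2\rangle .
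$$

**Theorem 1 (Convergence without bounded geometry).** Let Assumptions 1 and 2 hold, and let $h<\bar h$ for a stable level $\bar h$.

**(a)** For every $T\ge1$,

$$
R(T)\le C\,\frac{\zeta}{\delta^2}\,\mathcal U,\qquad
\mathcal U:=\frac{D+D^{3/2}+N^{3/2}}{T}+N\Big(\frac{\sqrt d}{T}\Big)^{\omega}.
$$

**(b)** Let $\vartheta\in(0,1)$ and $Z=D+N/\vartheta$. With probability at least $1-\vartheta$,

$$
\frac1T\sum_{k<T}\|\nabla\mathcal L(\theta_k)\|^2\le C\,\frac{\zeta}{\delta^2}\,\frac{Z+Z^{3/2}}T .
$$

If $\sum_k1/B_k<\infty$, then $\sum_k\|\nabla\mathcal L(\theta_k)\|^2<\infty$ almost surely.

**(c)** If (BG) also holds, then, with $C$ independent of $h$,

$$
R(T)\le\frac{C}{(1-h/\bar h)^2\,\nu_{\min}T}\Big(\frac{\mathcal L(\theta_0)-\mathcal L_*}{\eta}+\frac{\sigma^2}{\sqrt\zeta}\sum_{k<T}\frac1{B_k}\Big).
$$

Part (a) is the main result. For $\beta_2\ge\beta_1^6$ and bounded $N$, it gives the $O(1/T)$ rate of [1] without (BG) and without smoothness of the sample losses. Part (c) recovers the form of the bound in [1] on a larger step-size range; Appendix A.8 proves the containment.

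### 4.2 Matching Lower Bounds

**Theorem 2 (Sharpness).** Let $\kappa<\beta_1$ and let $h>0$ be arbitrary. Fix any constant batch size, and suppose

$$
d\ge2,\qquad D\ge1/T,\qquad 0\le N\le T,\qquad T\ge C\sqrt{d+D}.
$$

There is a problem satisfying Assumptions 1 and 2, with $L$-smooth sample losses, normalized gap at most $D$ and accumulated variance at most $N$, on which

$$
R(T)\ge c\,\frac{\zeta}{\delta^2}\,\mathcal U .
$$

The condition $\kappa<\beta_1$ means $\gamma<\beta_1$ and $\ell<\eta$. For a stable step size and fixed $d\ge2$, $D>0$ and $\sigma>0$, the two theorems have the following consequences.

- With $B_k=T$, the worst-case value of $R(T)$ is $\Theta(T^{-\omega})$. Hence **the $O(1/T)$ guarantee holds without (BG) exactly when $\beta_2\ge\beta_1^6$**. For example, $(\beta_1,\beta_2)=(0.99,0.9)$ gives $\omega\approx0.47$.
- With a fixed batch size, the worst-case value is $\Theta(T^{\max\{1/2,\,1-\omega\}})$. The fixed-batch neighborhood bound of [1] therefore becomes false if (BG) is simply deleted.

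Our constructions use rare asymmetric outliers, an idea of Reddi et al. [14], and a single spike that leads to a plateau of the gradient, as in [11, Proposition 4.1].

### 4.3 The Step-Size Threshold

**Theorem 3 (Three regimes).** Suppose the conditions of (S2) hold, $\sigma=0$, and $d\ge1$ and $D>0$ are fixed. As $T\to\infty$, the supremum of $R(T)$ over problems satisfying Assumption 1 with normalized gap at most $D$ is

$$
\Theta(T^{-1})\ \text{ if }h<4,\qquad
\Theta(T^{-1/2})\ \text{ if }h=4,\qquad
\Theta(T^{1/2})\ \text{ if }h>4 .
$$

For $h>4$ there is also a single problem on which (BG) holds and $\|\nabla\mathcal L(\theta_k)\|$ is a positive constant.

Table 1 compares the step-size ranges. Lemma 3 and Theorems 1–3 are proved in Appendices A.4–A.7.

**Table 1.** Step-size ranges for $\beta_1=0.9$, $\beta_2\ge0.91$ and $\nu_{\max}=\zeta^{-1/2}$. All rows have $\omega=1$.

| Filter | $\kappa$ | Regime of [1] lies within | This paper |
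|---|---|---|---|
| RADAR, $\gamma=0.1$, $\ell=0.01\eta$ | 0.108 | $h<0.029$ | $h<4$, exact |
| RADAR, $\gamma=0.01$, $\ell=0.01\eta$ | 0.0189 | $h<0.026$ | $h<4$, exact |
| NAdam | 0.09 | $h<0.028$ | $h<4$, exact |
| Adam | 0 | $h<0.026$ | $h<3.98$ suffices |

## 5 Conclusion

We determined the worst-case stationarity of RADAR without a bounded-geometry assumption. Second-moment memory replaces that assumption in the $O(1/T)$ guarantee precisely when $\beta_2\ge\beta_1^6$.

Several limitations remain. The bounds match up to constants that depend on $(h,\beta_1,\beta_2,\kappa)$, within the range of Theorem 2, and the hard instances depend on the horizon. The step-size threshold is shown to be exact only under (S2). Finally, the experiments of [1] use $\zeta=10^{-16}$, which places $h$ far above $4$ for realistic $L$. By Theorem 3, a guarantee that $R(T)$ is small in that setting needs more structure than smoothness.

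## Appendix A. Technical Proofs

### A.1 Technical Estimates

**Smoothness.** We use the standard bound $\|G_k\|^2\le2(f(x_k)-f_*)$. For every $\mu\ge1/4$ we also have

$$
f(x_{k+1})-f(x_k)\le\langle G_k+\tfrac12\Delta_k,s_k\rangle+\mu\big(\|s_k\|^2-\|\Delta_k\|^2\big). \tag{2}
$$

For $\mu=1/4$ this is the interpolation inequality of [15]. Indeed, $f+\frac12\|\cdot\|^2$ is convex and $2$-smooth, so [16, Theorem 2.1.5] gives

$$
f(x_k)-f(x_{k+1})+\langle G_{k+1},s_k\rangle+\tfrac12\|s_k\|^2\ge\tfrac14\|\Delta_k+s_k\|^2,
$$

which rearranges to (2). Larger $\mu$ are allowed because $\|\Delta_k\|\le\|s_k\|$.

**The filter.** In each coordinate, with $u_{-1}=r_{-1}=0$,

$$
r_{k+1}=\beta_1r_k+\rho\Delta_k,\qquad u_{k+1}=u_k+br_k+(1-\rho)\Delta_k. \tag{3}
$$

Young's convolution inequality gives

$$
\sum_{k=0}^{n-1}r_k^2\le\frac{\rho^2}{b^2}\sum_{k=-1}^{n-1}\Delta_k^2,\qquad
\sum_{k<n}\bar\varepsilon_k^2\le C\sum_{k<n}\varepsilon_k^2. \tag{4}
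$$

**Growth of the adaptive step.** Suppose $\beta_2\ge1/(2-\beta_1)$, and put $t_{-1}=1$. Then $v_k\le(1+b)v_{k+1}$, so $t_{k-1}^{-2}\le t_k^{-2}\big(1+b(1-t_k^2)\big)$. Since $(1+z)^{-1/2}\ge1-z/2$,

$$
t_k-t_{k-1}\le\tfrac b2t_k(1-t_k^2)\le b\,t_k(1-t_k). \tag{5}
$$

**Removing the weights.** If $\max_{k<T}\|G_k\|^2\le Z$ and $\sum_{k<T}\langle t_k,G_k^2\rangle\le Z$, then

$$
\sum_{k<T}\|G_k\|^2\le\sum_{k<T}\|\varepsilon_k\|^2+Z\min\{\sqrt{1+4Z},\,T\}. \tag{6}
$$

The bound $ZT$ is immediate. For the other, fix a coordinate and let $E_k=(1-\beta_2)\sum_{j\le k}\beta_2^{k-j}\varepsilon_j^2$. Indices with $G_k^2\le E_k$ contribute at most $\sum_kE_k\le\sum_k\varepsilon_k^2$. At every other index, $v_{k+1}\le2Z+2E_k\le4Z$, and hence $G_k^2\le\sqrt{1+4Z}\,t_kG_k^2$. Summing over indices and coordinates proves (6).

**Monotone gradients.** Suppose $\kappa<\beta_1$ and, in some coordinate, $0\le-g_0\le\dots\le-g_k$. The filtered gradient then has magnitude in $[w_0|g_k|,|g_k|]$, and $v_{k+1}\in[(1-\beta_2)g_k^2,g_k^2]$. Therefore

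$$
\frac{hw_0|g_k|}{\sqrt{1+g_k^2}}\le s_k\le\bar s:=\frac h{\sqrt{1-\beta_2}}. \tag{7}
$$

### A.2 Proof of Lemma 1

Put $A=|\rho|/b+\frac12$ and $z_k=r_k+\frac12\Delta_k$, so that $G_k+\frac12\Delta_k=u_k+z_k$.

**Case (S1).** Here $\bar h=1/A$. Take $\mu=A/2$. By (4), $\sum z_k^2\le A^2\sum\Delta_k^2$. Completing the square gives

$$
W_n(\bar h)\ge\bar h\sum_{k<n}\Big[t_k(1-t_k)u_k^2+\tfrac12(t_ku_k+z_k)^2\Big].
$$

**A criterion for the other cases.** Take $\mu=1/4$ and drop the time index. Define

$$
\Omega(t)=4t\bar hu(u+z)-t^2\bar h^2u^2+\Delta^2,
$$

so that $4W_n(\bar h)=G_0^2+\sum_{k<n}\Omega_k(t_k)$. Let $e$ be a linear form in $(u,r)$, and let $e^+$ be its value after the update (3). Suppose that:

1. The quadratic form $M(u,r,\Delta)=\Omega(1)+e^2-(e^+)^2$ is nonnegative.
2. The form $K-be^2$ is positive definite in $(u,r)$, where $K=M(u,r,0)+\bar h^2u^2$.

The function $\sqrt M$ is a seminorm, and $M(0,0,\Delta)\le\Delta^2$. Hence

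$$
tM+(1-t)\Delta^2\ge t(1-t)\big(\sqrt M+|\Delta|\big)^2\ge t(1-t)M(u,r,0).
$$

It follows that

$$
\Omega(t)=t\Omega(1)+(1-t)\Delta^2+t(1-t)\bar h^2u^2\ge t\big((e^+)^2-e^2\big)+t(1-t)K.
$$

By (5),

$$
\Omega_k(t_k)\ge t_ke_{k+1}^2-t_{k-1}e_k^2+t_k(1-t_k)(K_k-be_k^2).
$$

Moreover, $M(0,0,G_0)\ge0$ gives $e_0^2\le G_0^2$. Summing proves the lemma with $u_k^2+r_k^2$. It remains to exhibit $e$.

**Case (S2).** The hypothesis forces $0<\kappa<\beta_1$. Put $\tau=\kappa/b$ and $A'=\tau+\frac12$. Then $A+A'=1/b$ and

$$
4b^2(A\tau-A'^2)=2\kappa(3\beta_1-1-4\kappa)-b^2\ge0 .
$$

By (3), one update increases $Au-A'r$ by exactly $z$. Take $e=\sqrt{8/A}\,(Au-A'r)$. Expansion gives

$$
M=\Big(\Delta-\frac{4A'}Az\Big)^2+\frac{16}{A^2}(A\tau-A'^2)z^2,\qquad
K=16\Big(u^2+\frac\tau Ar^2\Big).
$$

By Cauchy–Schwarz, $e^2\le\frac12(A+A'^2/\tau)K\le AK$. Since $bA<1$, both conditions hold.

**Case (S3).** Write $\beta=\beta_1$, $a=\bar hu/2$ and $\chi=(1+\beta^2)/(1-\beta^2)$. Take

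$$
e=\beta^{-1}\sqrt{1-\beta^2}\,(\chi a-G).
$$

Since $\chi a=(1+\beta)u/b$ and $u^+=\beta u+b(G+\Delta)$, we have $e^+=\sqrt{1-\beta^2}\,(\chi a+G+\Delta)$. With $y=(1-\beta^2)(a-G)/\beta$, expansion gives

$$
M=(y+\beta\Delta)^2,\qquad K=4a^2+y^2,\qquad e=\frac{2\beta a+y}{\sqrt{1-\beta^2}} .
$$

Thus $be^2\le\frac{1+\beta^2}{1+\beta}K$, and this factor is less than one. ∎

### A.3 Proof of Lemma 2

Splitting a geometric sequence at the value one shows that, for $\varrho\in(0,1)$ and $p_1,p_2>0$,

$$
\sup_{x>0}\sum_{m\ge0}\min\{(\varrho^mx)^{p_1},(\varrho^mx)^{-p_2}\}<\infty. \tag{8}
$$

Fix $1<q_-<q<q_+<2$, and let $\phi(a)=\min\{a^{q_+},a^{q_-}\}$, which is increasing. Terms with $y_j=0$ may be omitted. For fixed $k$ and $0\le m\le k$, put

$$
a_m=\beta_1^{\alpha m}y_{k-m},\qquad \lambda_m=\beta_1^{(\alpha-1)m},\qquad
\Psi_k^2=\sum_{m\le k}\lambda_m^{-2}\phi(a_m).
$$

Since $\alpha q=2(\alpha-1)$,

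$$
\lambda_m^{-2}\phi(a_m)=y_{k-m}^q\min\{a_m^{q_+-q},a_m^{q_--q}\}.
$$

Summing over $k$ with $j=k-m$ fixed and using (8) gives $\sum_k\Psi_k^2\le C\sum_jy_j^q$.

The $m$-th term of the inner sum in the lemma equals $\lambda_m^{-1}\min\{a_m,a_m^{1/2}\}$. Put $z_m=\lambda_m\Psi_k$, so that $\phi(a_m)\le z_m^2$.

- If $z_m\le1$, then $a_m\le z_m^{2/q_+}$, and the term is at most $\Psi_kz_m^{2/q_+-1}$.
- If $z_m>1$, then $a_m\le z_m^{2/q_-}$, and the term is at most $\Psi_kz_m^{-(1-1/q_-)}$.

The sequence $z_m$ is geometric, so (8) bounds the inner sum by $C\Psi_k$. Squaring and summing completes the proof. ∎

### A.4 Proof of Lemma 3

All constants in this proof are independent of $h$. Fix a coordinate and let

$$
\mathcal E=\sum_{k=0}^{n-1}t_ku_k^2+\sum_{k=-1}^{n-1}\Delta_k^2,\qquad
\mathcal N=\sum_{k<n}t_k\bar\varepsilon_k^2 .
$$

By (4), $\sum_{k<n}t_kG_k^2\le C\mathcal E$. Lemma 1 gives

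$$
W_n(h)=\lambda W_n(\bar h)+(1-\lambda)\mu\sum\Delta_k^2+\lambda(1-\lambda)\mu\bar h^2\sum t_k^2u_k^2\ge ch(1-\lambda)\mathcal E .
$$

Insert (1) into (2) and sum over $k<n$. The contribution of this coordinate is

$$
\mu G_0^2-W_n(h)+\sum_{k<n}\Big[-ht_k\bar\varepsilon_k(G_k+\tfrac12\Delta_k)+\mu h^2t_k^2(2u_k\bar\varepsilon_k+\bar\varepsilon_k^2)\Big].
$$

Since $t_k\le1$ and $h\le4$, the last sum is at most $Ch(\sqrt{\mathcal E\mathcal N}+\mathcal N)$. By Young's inequality, the whole contribution is at most

$$
\mu G_0^2-ch(1-\lambda)\mathcal E+\frac{Ch}{1-\lambda}\mathcal N.
$$

Sum over coordinates and use $\|G_0\|^2\le2D$. ∎

### A.5 Proof of Theorem 1

Conditionally on the earlier batches, $\|\varepsilon_k\|^2$ has mean at most $\sigma^2/B_k$.

**Parts (b) and (c).** Lemma 3 and (4) verify the hypotheses of (6) with $Z=C(D+\sum_{k<T}\|\varepsilon_k\|^2)$. Markov's inequality gives the first claim of (b). If $\sum1/B_k<\infty$, then $\sum\|\varepsilon_k\|^2<\infty$ almost surely, which gives the second. For (c), take expectations in Lemma 3, apply (4), and use $t_k\ge\sqrt\zeta\,\nu_{\min}$ in the original units.

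**Part (a).** Split $\varepsilon_k=\varepsilon_k'+\varepsilon_k''$, where $\varepsilon_k''$ retains the coordinates with $|\varepsilon_{k,i}|>2(1+G_{k,i}^2)^{1/2}$. Define

$$
Y_k'=\|\varepsilon_k'\|^2,\qquad Y_k''=\sum_i|\varepsilon_{k,i}''|^q,\qquad
Y_k=Y_k'+Y_k'',\qquad Z_n=D+\sum_{k<n}Y_k .
$$

The definition of the split and Hölder's inequality give

$$
Y_k\le\|\varepsilon_k\|^2,\qquad Y_k'\le4(d+\|G_k\|^2),\qquad
(Y_k'')^{1+\omega/2}\le d^{\omega/2}\|\varepsilon_k\|^2. \tag{9}
$$

In each coordinate, $|g_j|\ge|\varepsilon_j''|/2$. Since $\sqrt{\beta_2}\ge\beta_1^\alpha$, every $j\le k$ satisfies

$$
t_k^{-1}\ge\tfrac12\sqrt{1-\beta_2}\,\max\{1,\beta_1^{\alpha(k-j)}|\varepsilon_j''|\}.
$$

Apply Lemma 2 to $|\varepsilon''|$, using $|w_m|\le C\beta_1^m$, and Young's convolution inequality to $\varepsilon'$. This gives $\sum_{k<n}\langle t_k,\bar\varepsilon_k^2\rangle\le C\sum_{k<n}Y_k$. Lemma 3 then implies

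$$
\|G_n\|^2+\sum_{k<n}\langle t_k,G_k^2\rangle\le CZ_n. \tag{10}
$$

Let $\Phi(z)=\int_0^z\min\{\sqrt{1+y},T\}\,dy$. Since $\Phi(z)\ge\frac z3\min\{\sqrt{1+z},T\}$, (6) and (10) give

$$
TR(T)\le N+C\,\mathbb E\Phi(Z_T). \tag{11}
$$

The increment $\Phi(Z_{k+1})-\Phi(Z_k)$ is at most $Y_k\min\{\sqrt{1+Z_k+Y_k},T\}$. By (9) and (10), $Y_k'\le C(d+Z_k)$. There are two cases.

- If $Y_k''\le d+Z_k$, the increment is at most $C\|\varepsilon_k\|^2(\sqrt{Z_k}+\min\{\sqrt d,T\})$.
- Otherwise $1+Z_k+Y_k\le CY_k''$, and the increment is at most $C(Y_k'')^{1+\omega/2}T^{1-\omega}$.

Using $\min\{a,T\}\le a^\omega T^{1-\omega}$ and (9), both cases give

$$
\Phi(Z_{k+1})-\Phi(Z_k)\le C\|\varepsilon_k\|^2\big(\sqrt{Z_k}+d^{\omega/2}T^{1-\omega}\big).
$$

The variable $Z_k$ is determined by the earlier batches, and $\mathbb E\sqrt{Z_k}\le\sqrt{D+N}$. Hence

$$
\mathbb E\Phi(Z_T)\le D+D^{3/2}+CN\big(\sqrt{D+N}+d^{\omega/2}T^{1-\omega}\big).
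$$

Finally, $N\sqrt{D+N}\le C(D^{3/2}+N^{3/2})$ and $d^{\omega/2}T^{1-\omega}\ge1$. Substitution into (11) proves (a). ∎

### A.6 Proof of Theorem 2

It suffices to realize each term of $\mathcal U$ separately. Let $B$ be the batch size. Every sample loss below is $f$ plus a mean-zero linear function, so it is $1$-smooth whenever $f$ is. Unused coordinates have zero gradient and zero noise.

Fix a smooth $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. For $P>0$, define $\Gamma_P$ by

$$
\Gamma_P(0)=0,\qquad \Gamma_P'(x)=-\tfrac18\operatorname{dist}\big(x,\mathbb R\setminus(0,2P)\big).
$$

This function is $\frac18$-smooth and takes values in $[-P^2/8,0]$.

#### A.6.1 The initial gap

Run without noise on $\Gamma_P$, with $P=\sqrt D$ and $x_0=P/2$. By (7), the first $\lfloor P/(2\bar s)\rfloor+1$ iterates lie in $[P/2,P]$, where $|\Gamma_P'|\ge P/16$. They fit within the horizon, so

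$$
TR(T)\ge c(D+D^{3/2}). \tag{12}
$$

#### A.6.2 A single outlier

Use coordinates $(x,y)\in\mathbb R\times\mathbb R^m$ with $m=d-1$. Fix $X\ge1$ and an integer $k\ge0$, and put

$$
J_i=\frac{hw_iX}{\sqrt{1+(1-\beta_2)\beta_2^iX^2}},\qquad
a=\sqrt m\sum_{i<k}J_i,\qquad P=\sqrt m\,J_k .
$$

Fix a smooth compactly supported $\chi\ge0$ with $\chi'=-1$ on $[0,1]$. Define

$$
f(x,y)=c_0P^2\,\chi(x/P)\,S\Big(\frac{\langle\mathbf 1,y\rangle/\sqrt m-a}{P}\Big).
$$

A small absolute constant $c_0$ makes $f$ $1$-smooth. Start at the origin, which is a global minimizer.

The sample noise acts on $y$. It equals $\pm BX\mathbf 1$ with probability $p/2$ each and is zero otherwise, where

$$
TBp=\min\{1/2,\;N/(mX^2)\}.
$$

The accumulated variance is $TBp\,mX^2\le N$.

Consider the event that exactly one of the $TB$ samples has nonzero noise, that its sign is negative, and that it occurs at a time $j<T/2$. This event has probability at least $TBp/8$.

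On this event the iterate stays at the origin until time $j$. By induction, each $y$-coordinate then moves by $J_i$ at time $j+i$. Indeed, these moves carry the argument of $S$ from $0$ to $1$ in a single step, so $\nabla_yf$ vanishes at every iterate.

The derivative $\partial_xf$ is zero through time $j+k$. Afterwards it equals $-c_0P$ as long as $x\in[0,P]$. By (7), this lasts for at least $P/\bar s$ iterates. Consequently,

$$
k+2+P/\bar s\le T/2\quad\Longrightarrow\quad TR(T)\ge c\min\{1,N/(mX^2)\}\,P^3. \tag{13}
$$

The choice $X=1$, $k=0$ has $P\asymp\sqrt d$, and it is admissible because $T\ge C\sqrt d$. It gives

$$
TR(T)\ge c\min\{N,d\}\sqrt d. \tag{14}
$$

If $\omega<1$, take $X=\beta_1^{-\alpha k}$. Then $\beta_2^kX^2=1$, so $J_k\asymp\beta_1^{-(\alpha-1)k}$ and $X^2\asymp J_k^{2+\omega}$. Choose the largest $k$ admissible in (13). Increasing $k$ by one changes $P$ by a bounded factor, and $k+3\le CP$. Maximality therefore gives $P\asymp T$, and

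$$
mX^2\asymp T^2(T/\sqrt m)^\omega\ge cN.
$$

Now (13) yields

$$
R(T)\ge cN(\sqrt d/T)^\omega. \tag{15}
$$

#### A.6.3 Accumulated outliers

We show that, for a sufficiently large constant $N_0$,

$$
N\ge N_0\quad\Longrightarrow\quad TR(T)\ge cN^{3/2}. \tag{16}
$$

Noise drives one coordinate up a staircase of height proportional to $N$. A second coordinate then loses this height along a steep slope.

**Step 1: the staircase.** Let $p=p_0N/T$, where $p_0\le1/6$ is a small constant. The sample noise in coordinate $y$ equals $2B$ with probability $p/B$, equals $-B$ with probability $2p/B$, and is zero otherwise. The batch noise is integer-valued, with

$$
\mathbb E|\varepsilon_k|\le4p,\qquad \mathbb E\varepsilon_k^2=6p\le N/T.
$$

Choose $\epsilon\in(0,1/4]$ with $h\epsilon(1+\sum_jjw_j)\le1$. For a small constant $a\in(0,1)$, define

$$
I=\bigcup_{i\ge0}\big((8i+1)a,(8i+3)a\big),\qquad F(0)=0,\qquad F'(y)=\epsilon\operatorname{dist}(y,\mathbb R\setminus I).
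$$

Then $0\le F'\le\epsilon a$, and $F(y)\ge\epsilon a^2\lfloor y/(8a)\rfloor$ for $y\ge0$.

Run RADAR on $F$ indefinitely from $y_0=0$, with $G_k=F'(y_k)$. Put

$$
z_k=y_k-h\sum_{j<k}G_j\sum_{i\ge k}t_iw_{i-j},\qquad
\pi_k=hG_k\sum_{i\ge k}t_iw_{i-k}\ge0 .
$$

By (1), $z_{k+1}=z_k-\pi_k-ht_k\bar\varepsilon_k$. By the choice of $\epsilon$, $[z_k-\pi_k,z_k]\subset[y_k-a,y_k]$.

The function $\psi(y)=\operatorname{dist}(y,8a\mathbb Z)$ is $1$-Lipschitz and takes values in $[0,4a]$. If $\pi_k>0$, then $y_k\in I$, so $\psi$ has slope one on $[y_k-a,y_k]$. Hence, for every $k$,

$$
\psi(z_{k+1})\le\psi(z_k)-\pi_k+\min\{4a,h|\bar\varepsilon_k|\}.
$$

Summing from $\psi(z_0)=0$ bounds $\sum\pi_k$. For every $n$ we obtain

$$
y_n\ge z_n\ge\sum_{k<n}\Lambda_k,\qquad
\Lambda_k:=-ht_k\bar\varepsilon_k-\min\{4a,h|\bar\varepsilon_k|\}. \tag{17}
$$

**Step 2: upward drift.** Because $\varepsilon_j$ is an integer, $|\varepsilon_j|^{1/2}\le|\varepsilon_j|$. Thus

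$$
\mathbb E\min\{4a,h|\bar\varepsilon_k|\}\le2\sqrt{ah}\sum_j\sqrt{w_j}\;\mathbb E|\varepsilon_0|\le C\sqrt a\,p .
$$

Let $t_k^0=\big(1+(1-\beta_2)\sum_{j\le k}\beta_2^{k-j}\varepsilon_j^2\big)^{-1/2}$. Minkowski's inequality gives $|t_k-t_k^0|\le a$.

For any $\varphi:\mathbb Z\to[0,1]$,

$$
\mathbb E[\varepsilon_j\varphi(\varepsilon_j)]=2p\big(\varphi(2)-\varphi(-1)\big)+O(p^2),
$$

uniformly in $B$ and $\varphi$. To see this, let $K$ count the samples with nonzero noise in the batch. The event $K=1$ gives the main term up to $O(p^2)$. The event $K\ge2$ contributes at most $2\mathbb EK(K-1)\le18p^2$.

Apply this to $t_k^0$, conditionally on all noises other than $\varepsilon_j$. Since $t_k^0$ decreases in $|\varepsilon_j|$, we get $\mathbb E[t_k^0\varepsilon_j]\le Cp^2$ for $j<k$. For $j=k$, the earlier noises contribute at most $2$ to $(t_k^0)^{-2}$ with probability at least $1/2$, by Markov's inequality. Hence $\mathbb E[t_k^0\varepsilon_k]\le-cp+Cp^2$.

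Combining these estimates gives $\mathbb E\Lambda_k\ge(c-Cp-C\sqrt a)p$, with $c,C$ independent of $a$ and $p_0$. Fix $a$ and $p_0$ so small that $\mathbb E\Lambda_k\ge c_\star p$ for a constant $c_\star>0$.

**Step 3: staying high.** Let $n=T-\lfloor\delta_0T\rfloor$, $Q=\min_{n\le k\le T}y_k$ and $H=c_\star pT/4$. Then $H\asymp N$. By (17) and $\mathbb E|\Lambda_k|\le8hp$, a small constant $\delta_0>0$ gives $\mathbb EQ\ge2H$.

Since $G_k\ge0$, we also have $Q\le h\sum_{k<T}|\varepsilon_k|$. For large $N_0$, this sum has second moment at most $CH^2$. By Cauchy–Schwarz,

$$
2H\le H+CH\,\mathbb P(Q\ge H)^{1/2}.
$$

Therefore $\mathbb P(Q\ge H)\ge c$.

**Step 4: the descent.** Put $P_0=\min\{1,\sqrt D\}$. For large $N_0$, choose $P\asymp\sqrt N$ with $P\ge2$ and $P^2/8\le F(H/2)$. Define

$$
f(x,y)=F(y)+\Gamma_{P_0}(x)+S(2y/H-1)\big(\Gamma_P(x)-\Gamma_{P_0}(x)\big).
$$

Its gradient is locally Lipschitz, and almost everywhere

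$$
|f_{xx}|\le\tfrac18,\qquad |f_{xy}|\le CP/H,\qquad |f_{yy}|\le\tfrac14+CP^2/H^2.
$$

Hence $f$ is $1$-smooth for large $N_0$. Also $f\ge-P_0^2/8$ and $f(x,0)\le0$, so every starting point $(x_0,0)$ has gap at most $D$.

Let $(x_k)$ be the noiseless run on $\Gamma_P$. It is nondecreasing and depends continuously on $x_0$, and it stays at zero when $x_0=0$. We may therefore choose $x_0\in(0,P_0]$ with $x_n=P_0$.

By (7), its steps lie between $c\min\{x_k,1\}$ and $\bar s$ until it passes $P$. This takes at most $C(P+\log(1/P_0))\le C\sqrt T$ steps after time $n$, because $N\le T$ and $D\ge1/T$. Since $T\ge N_0$, it happens before time $T$. On the way, at least $\lfloor P/(2\bar s)\rfloor$ iterates lie in $[P/2,P]$.

On the event $Q\ge H$, the run on $f$ equals $(x_k,y_k)$ through time $T$. Indeed, for $k\le n$, the function $\Gamma_P-\Gamma_{P_0}$ and its derivative vanish at $x_k$. For $k\ge n$, the cutoff equals one and its derivative vanishes at $y_k$. Thus $TR(T)\ge cP^3$, which proves (16).

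#### A.6.4 Combining the bounds

Use (14) when $N\le\max\{d,N_0\}$, and (16) otherwise. This gives

$$
TR(T)\ge c(N\sqrt d+N^{3/2}).
$$

Together with (12), and with (15) when $\omega<1$, this realizes every term of $\mathcal U$. ∎

### A.7 Proof of Theorem 3

For $h<4$, apply Theorem 1 and the one-dimensional instance in (12).

**Upper bounds.** Constants in this part may also depend on $d$ and $D$.

Let $h=4$. Summing (2) and applying the stronger form of Lemma 1 gives

$$
f(x_n)-f_*+c\sum_{k<n}\langle t_k(1-t_k),G_k^2\rangle\le CD .
$$

The gradients, and hence the $v_k$, are bounded. Therefore $t_k(1-t_k)\ge cv_{k+1}\ge cG_k^2$ in every coordinate. It follows that $\sum_{k,i}G_{k,i}^4\le C$, and Cauchy–Schwarz gives $TR(T)\le C\sqrt T$.

Let $h>4$. We have $\beta_2>\beta_1^2$ and $t_k|G_{k-j}|\le(1-\beta_2)^{-1/2}\beta_2^{-j/2}$. By (1), the steps are bounded. So are $\Delta_k$, by smoothness, and $r_k$, by (3). The descent lemma gives

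$$
f(x_{k+1})-f(x_k)\le-h\langle t_kG_k,G_k-r_k\rangle+\tfrac12\|s_k\|^2\le-\tfrac h2\langle t_k,G_k^2\rangle+C .
$$

Hence (6) applies with $Z=CT$ and yields $TR(T)\le CT^{3/2}$.

**Lower bounds.** Feed the constant scalar gradient $-\epsilon$ to RADAR, where $0<\epsilon\le1$. This generates increasing points $x_k$ with

$$
s_k=h\epsilon t_k(1-\rho\beta_1^k),\qquad 1-\epsilon^2/2\le t_k\le1 .
$$

Fix $n$ and $P\ge\epsilon$, and define $f'$ as follows.

- To the left of $x_0$, let $f'=-\epsilon$.
- On $[x_0,x_n]$, let $f'(x)=-\epsilon+\operatorname{dist}(x,\{x_0,\dots,x_n\})$.
- After $x_n$, let $f'$ decrease at unit rate to $-P$, increase at unit rate to $0$, and then stay zero.

The function $f$ is $1$-smooth, and RADAR visits $x_0,\dots,x_n$. Integration gives

$$
f(x_{k+1})-f(x_k)=s_k(s_k/4-\epsilon). \tag{18}
$$

Inside each interval, $f$ falls at most $h\epsilon^2$ below its value at the left endpoint. After $x_n$ it falls by at most $P^2$.

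For $h=4$, take $n=T$ and $P=\epsilon$. The right side of (18) is at least $-2\epsilon^4-4\epsilon^2\beta_1^k$, so the gap is at most $2T\epsilon^4+C\epsilon^2$. With $\epsilon^4=D/(4T)$, this is at most $D$ for large $T$. We obtain $R(T)=\epsilon^2=\frac12\sqrt{D/T}$.

For $h>4$, there is $k_0$ such that $s_k\ge(2+h/2)\epsilon$ for all $k\ge k_0$ and all small $\epsilon$. Then (18) gives

$$
f(x_k)-f(x_0)\ge\epsilon^2\big((h-4)k/2-C\big)\qquad(k\le n),
$$

with $C$ independent of $\epsilon$ and $n$.

Take $n=\lfloor T/2\rfloor$ and $P^2=\epsilon^2(h-4)n/2$. The gap is at most $C\epsilon^2$, which is at most $D$ for a fixed small $\epsilon$. By (7), the iterates cross the part after $x_n$ on which $f'$ decreases within $O(\sqrt T)$ steps. At least $cP$ of them have $|f'|\ge P/2$. Thus $TR(T)=\Omega(T^{3/2})$.

Finally, $n=\infty$ gives a single lower-bounded function with $G_k=-\epsilon$ for all $k$. Condition (BG) holds along this run. ∎

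### A.8 Comparison with the Stable Regime of Ren et al.

We return to the original units and write $\nu=\nu_{\max}$ and $h'=\eta L\nu$. The regime of [1, Appendix A.4] requires $\ell\le\eta$ and constants $\tau,c_1,c_2>0$ that satisfy, in particular,

$$
c_1C_r>\frac{(\eta-\ell)\nu}2,\qquad c_2\ge c_1C_\theta,\qquad
\frac{\nu_{\min}}2>3\Big(c_2+\frac L2\Big)\eta\nu^2,
$$

where

$$
C_r=\frac1{(1+\tau)\beta_1^2}-1,\qquad C_\theta=\frac{6(\beta_1-\gamma)^2L^2}{\tau\beta_1^2}.
$$

The AM–GM inequality gives $\frac{\tau}{1+\tau}\big(1-(1+\tau)\beta_1^2\big)\le b^2$. Hence $C_\theta/C_r\ge6(\beta_1-\gamma)^2L^2/b^2$. Since $\rho=(1-\ell/\eta)(\beta_1-\gamma)$, the first two conditions imply $c_2\ge3\eta\nu L^2\rho^2/b^2$. The third then gives

$$
18(h'\rho/b)^2+3h'<\nu_{\min}/\nu_{\max}\le1 .
$$

This inequality yields the third column of Table 1. It also implies

$$
h'\big(|\rho|/b+\tfrac12\big)<1/\sqrt{18}+1/6<1/2,
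$$

so $h'$ is less than half the level in (S1).

Under (S1), the proofs of Lemmas 1 and 3 use no property of $t_k$ other than $0<t_k\le1$. They therefore apply with $t_k$ equal to the diagonal of $R_{k+1}^{-1}/\nu$, including when $\beta_2=0$. Theorem 1(c) then holds with $h'$ and $\nu$ in place of $h$ and $\zeta^{-1/2}$, and it covers the entire stable regime of [1].
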